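# Small Grids for the Calibration of Concave Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Stoltz obtain $\varepsilon$–calibrated forecasts of a distribution over $A$ outcomes by approaching a convex set, on a grid of about $\varepsilon^{-(A-1)}$ points. We ask how large the grid must be when only one statistic of the distribution, such as its variance or its entropy, is to be calibrated. For the $\ell^1$ score and any fixed $A$, the answer is $1/\varepsilon$ up to logarithmic factors, as for a coin. This holds for every concave statistic satisfying a doubling condition and a mild continuity condition. Convex target sets cannot give this result: they need $\varepsilon^{-A/2}$ points for the entropy and $\varepsilon^{-3/2}$ for the variance. For the root of the Brier score, we show that the smallest grid for the variance has $\varepsilon^{-6/5}$ points, again up to logarithmic factors.

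## 1. Motivation.

Noarov and Roth [11] showed that:

> for non-elicitable continuous properties there exist simple data distributions on which even the true distributional predictor is not calibrated.

The obstruction goes back to Osband [12]. Two distributions with the same variance can have a mixture with a larger variance, so pooling rounds on which a forecast was right can make it wrong. The usual remedy is to forecast more, for instance the mean as well as the variance (Jung et al. [7]).

Mannor and Stoltz [9] forecast the whole distribution, and they list the evaluation of risk measures among the uses of such forecasts. Their proof fixes a finite grid of forecasts and applies Blackwell's theorem to a convex target set. The size of the grid governs their rate of convergence. How much of this grid does an agent need if it cares about a single risk measure? And is a convex target set still the right tool?

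We answer both questions for a wide class of concave statistics. The table gives grid sizes for $A\geq3$, up to logarithmic factors.

| Statistic and score | Lower bound for convex targets | Smallest grid, over all forecasters |
|---|---|---|
| Entropy, $\ell^1$ | $\varepsilon^{-A/2}$ | $\varepsilon^{-1}$ |
| Variance, $\ell^1$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-1}$ |
| Variance, root Brier | $\varepsilon^{-3/2}$ | $\varepsilon^{-6/5}$ |

Our forecaster exploits the obstruction by announcing values that are deliberately too high. If Nature then moves away, pooling raises the statistic and erases the error. If Nature stays close, a bounded number of more accurate forecasts cover its position, and the argument repeats at a finer scale.

The idea of making errors of a chosen sign and erasing them later comes from binary calibration; see Qiao and Valiant [13] and Dagan et al. [2]. There, an error is erased when the quantity being forecast changes. Here it is erased by moves along a level set.

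## 2. Setup and formal definition of calibration for a statistic.

Let $\mathcal P\subset\mathbb R^A$ be the set of distributions over $A\geq 2$ outcomes, and let $\delta_a$ be the Dirac mass at $a$. A *statistic* is a continuous function $\Gamma:\mathcal P\to[0,1]$. Our main examples are the entropy, divided by $\ln A$, and the variance. For the variance, the outcomes are $A\geq3$ distinct points of $[0,1]$, and $\mu(q)$ denotes the mean of $q$. The pairs $(\mu(q),\Gamma(q))$ then cover some nondegenerate rectangle $U\times V$.

A *grid* is a list $\gamma_1,\ldots,\gamma_N\in[0,1]$, fixed in advance. At round $t$ the forecaster draws a *label* $K_t\in\{1,\ldots,N\}$ and announces $\gamma_{K_t}$. Simultaneously Nature, who knows the past, picks an outcome $a_t$. Set
$$x_k(T)=\sum_{t\leq T}\mathbb I_{\{K_t=k\}}\,\delta_{a_t}.$$
For $x=(x_1,\ldots,x_N)\in(\mathbb R_+^A)^N$ and $p\geq1$, write $|x_k|=\|x_k\|_1$ and
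$$F_p(x)=\sum_{k:\,x_k\neq0}|x_k|\,\Bigl|\Gamma\Bigl(\frac{x_k}{|x_k|}\Bigr)-\gamma_k\Bigr|^p,\qquad S_p(T)=\Bigl(\frac{F_p(x(T))}{T}\Bigr)^{1/p}.$$
Thus $S_1$ is the $\ell^1$–calibration score and $S_2^2$ is the analogue of the Brier score of [9]. A forecaster is *$\varepsilon$–calibrated* if, for all strategies of Nature,
$$\limsup_{T\to\infty}S_p(T)\leq\varepsilon\qquad\text{a.s.}$$
We denote by $N_p(\Gamma,\varepsilon)$ the smallest size of a grid on which such a forecaster exists.

For convenience we allow repeated values in a grid. They can be made distinct by moving them by an arbitrarily small amount, which changes $S_p$ by at most that amount.

If Nature draws the outcomes independently from $q$, then $x_k(T)-|x_k(T)|q=o(T)$ a.s., by the strong law for martingales. Hence $\liminf S_p(T)\geq\min_k|\Gamma(q)-\gamma_k|$, and
$$N_p(\Gamma,\varepsilon)\geq\frac{\max\Gamma-\min\Gamma}{2\varepsilon}.\tag{1}$$

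Throughout, $\varepsilon$ is small enough. The positive constants $c,C$ depend only on $\Gamma$ and $p$, and may change from line to line.

## 3. A non-convex construction of $\varepsilon$–calibrated forecasters.

We first determine what convex target sets cannot do. We then state the main result (Theorem 2), reduce it to a deterministic sorting problem, and solve that problem.

### 3.1. The limits of Blackwell's theorem for convex sets.

Let $m(k,a)\in(\mathbb R_+^A)^N$ have $\delta_a$ in block $k$ and zeros elsewhere, and extend $m$ bilinearly to mixed actions. The average payoff is $x(T)/T$. Blackwell [1, Theorem 3] proved that a closed convex set $\mathcal C$ is approachable if and only if every $q\in\mathcal P$ admits a distribution $\psi(q)$ over labels with $m(\psi(q),q)\in\mathcal C$.

Call $\mathcal C$ an *$\varepsilon$–target* if it is closed, convex and contained in $\{F_1\leq\varepsilon\}$. For a Lipschitz statistic, the set used in [9] is one after rescaling $\varepsilon$: it is $\{x:\sum_k\|x_k-|x_k|\,q_k\|_1\leq\varepsilon\}$, where $(q_k)$ is a net of $\mathcal P$ and $\gamma_k=\Gamma(q_k)$. Since $S_1\leq S_p$, the next bound concerns all the scores.

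**Proposition 1.** *Suppose that some $\varepsilon$–target is approachable. If $\Gamma$ is strongly concave, as the entropy is, then $N\geq c\,\varepsilon^{-A/2}$. If $\Gamma$ is the variance, then $N\geq c\,\varepsilon^{-3/2}$.*

*Proof.* In the first case, draw $q$ uniformly from a small ball of $\mathcal P$ on which $\Gamma$ has slope at least $c$ in a fixed direction. In the second case, draw $q$ so that $(\mu(q),\Gamma(q))$ is uniform on $U\times V$. Choose $\psi$ measurably, draw $K$ from $\psi(q)$, and set $\rho_k=\mathbb E[q\mid K=k]$.

Every $m(\psi(q),q)$ lies in $\mathcal C$, and by convexity so does its expectation. These two facts give
$$\mathbb E|\Gamma(q)-\gamma_K|\leq\varepsilon\qquad\text{and}\qquad\mathbb E|\Gamma(\rho_K)-\gamma_K|\leq\varepsilon .$$
Hence $\mathbb E[\Gamma(\rho_K)-\Gamma(q)]\leq2\varepsilon$.

In the first case this implies $\mathbb E\|q-\rho_K\|_2^2\leq C\varepsilon$. By Markov's inequality, with probability at least $1/2$ the point $q$ lies in one of the $N$ sets
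$$\bigl\{\|q-\rho_k\|_2\leq C\sqrt\varepsilon,\ \ |\Gamma(q)-\gamma_k|\leq4\varepsilon\bigr\}.$$
Integrating first along the fixed direction shows that each set has probability at most $C\varepsilon\cdot\varepsilon^{(A-2)/2}$.

For the variance we get $\mathbb E(\mu(q)-\mu(\rho_K))^2\leq2\varepsilon$. The corresponding sets have probability at most $C\varepsilon^{3/2}$. ∎

### 3.2. Statement of the main result.

For a concave $\Gamma$, the gain from pooling two distributions is
$$\Delta(z,q)=\Gamma\Bigl(\frac{z+q}2\Bigr)-\frac{\Gamma(z)+\Gamma(q)}2\geq0 .$$
We call a concave statistic *regular* if there are constants $L$ and $M$ with the following properties.

1. (Continuity.) $|\Gamma(q)-\Gamma(q')|\leq L\,u\ln(4/u)$, where $u=\|q-q'\|_1$.
2. (Doubling.) For all $z\in\mathcal P$ and $h>0$, there are affine functions $\ell_1,\ldots,\ell_M\geq\Gamma$ on $\mathcal P$ such that
$$\Delta(z,q)\leq4h\quad\Longrightarrow\quad\min_i\ell_i(q)\leq\Gamma(q)+h .$$

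We call such a list of functions a *chart* for $(z,h)$.

**Theorem 2.** *For every nonconstant regular statistic,*
$$\frac c\varepsilon\;\leq\;N_1(\Gamma,\varepsilon)\;\leq\;\frac C\varepsilon\,\ln^4\frac1\varepsilon .$$

The lower bound is (1). Convex statistics are handled by considering $1-\Gamma$.

**Lemma 3.** *The following statistics are regular: the variance, the entropy, every $C^2$ statistic with negative definite Hessian on $\mathcal P$, and every concave polynomial.*

*Proof.* Continuity is classical for the entropy, and the other statistics are Lipschitz. We check doubling.

*Variance.* Here $\Delta(z,q)=(\mu(z)-\mu(q))^2/4$. For every real $b$, the function $\ell_b(q)=\Gamma(q)+(\mu(q)-b)^2$ is affine. Four values of $b$, spaced by $2\sqrt h$, form a chart.

*Entropy.* Doubling is invariant under scaling, so we omit the normalization. Bounding the second derivative of $u\ln u$ from below gives
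$$\Delta(z,q)\geq\sum_a\frac{(z_a-q_a)^2}{8\max(z_a,q_a)}\geq\frac18\sum_a(\sqrt{z_a}-\sqrt{q_a})^2 .$$
For a positive vector $y$, the affine function $\ell_y(q)=\sum_a(y_a-q_a-q_a\ln y_a)$ satisfies $0\leq\ell_y(q)-\Gamma(q)\leq\sum_a(y_a-q_a)^2/y_a$. Let $\sqrt{y_a}$ be the smallest positive multiple of $\sqrt{h/(4A)}$ that is at least $\sqrt{q_a}$. The last sum is then at most $h$. As $q$ ranges over $\{\Delta(z,\cdot)\leq4h\}$, at most $(25\sqrt A)^A$ vectors $y$ occur.

*Definite Hessian.* The set $\{\Delta(z,\cdot)\leq4h\}$ has diameter at most $C\sqrt h$. Take the tangents at a $c\sqrt h$–net of it.

*Polynomials.* Let $\ell$ be the tangent at $z$, and let $f(t)=(\ell-\Gamma)(z+t(q-z))$. Then
$$f(1)=\int_0^1(1-t)f''(t)\,dt,\qquad\Delta(z,q)=\frac12\int_0^1\min(t,1-t)f''(t)\,dt .$$
As $f''$ is a nonnegative polynomial of bounded degree, equivalence of norms gives $f(1)\leq C\Delta(z,q)$. It thus suffices to treat the convex body $B=\{q\in\mathcal P:\ell(q)-\Gamma(q)\leq Ch\}$. Choose affine coordinates in which $B$ lies between concentric balls of radii $1$ and $A$ (John's theorem). By equivalence of norms again, the Hessian of $\ell-\Gamma$ is at most $Ch$ on $B$. The tangents at a $c$–net of $B$ form a chart. ∎

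### 3.3. From sorters to forecasters.

A *sorter* with horizon $T$ receives points $q_1,\ldots,q_T\in\mathcal P$ one at a time. It deterministically gives $q_t$ a label $K_t$ *after* seeing it. Set $\tilde x_k(t)=\sum_{s\leq t}\mathbb I_{\{K_s=k\}}q_s$. We look for a grid, independent of $T$, such that for every $T$ some sorter ensures
$$F_p(\tilde x(t))\leq C\bigl(\varepsilon^pT+N\ln(2T)\bigr)\qquad\text{for all inputs and all }t\leq T.\tag{2}$$

The reduction to a game in which distributions are revealed is the idea of Hart's minimax proof [5]. We carry it out with the payoff of [9], letting the bins depend on the past as in Sandroni, Smorodinsky, and Vohra [14].

**Lemma 4.** *Let $\Gamma$ be regular. If a grid of size $N$ satisfies (2), then $N_p(\Gamma,C\varepsilon)\leq CN\ln(1/\varepsilon)$.*

*Proof.* *Perturbations.* Let $0<\theta\leq1$, and let $x,x'$ have total mass at most $T$. Then
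$$\|x-x'\|_1\leq\theta T\quad\Longrightarrow\quad|F_p(x)-F_p(x')|\leq CT\theta\ln(4/\theta).\tag{3}$$
Indeed, continuity gives $|\Gamma(q)-\Gamma(q')|\leq L(\|q-q'\|_1+\theta)\ln(4/\theta)$. The normalizations of two nonzero blocks $x_k,x_k'$ are at distance at most $2\|x_k-x'_k\|_1/\max(|x_k|,|x'_k|)$. Summing over $k$ gives (3).

*A fixed horizon.* Fix a finite $1/T$–net $Q$ of $\mathcal P$ in Euclidean norm. Before round $t$, let $k_t(q)$ be the label that the sorter would give to $q$. Let $m_t(q,a)$ have $q-\delta_a$ in block $k_t(q)$ and zeros elsewhere. Put $Z_t=\tilde x(t)-x(t)$, and let $u_t=Z_{t-1}/\|Z_{t-1}\|_2$, or $u_t=0$ if $Z_{t-1}=0$.

Against any mixed action of Nature, a nearest point $q\in Q$ makes the expectation of $u_t\cdot m_t(q,a)$ at most $1/T$. By the minimax theorem, some distribution $\psi_t$ on $Q$ satisfies
$$\sum_{q\in Q}\psi_t(q)\,u_t\cdot m_t(q,a)\leq1/T\qquad\text{for all }a.$$
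The forecaster draws $q_t$ from $\psi_t$, feeds it to the sorter, and plays $K_t=k_t(q_t)$.

We have $Z_t=Z_{t-1}+m_t(q_t,a_t)$ and $\|m_t\|_2^2\leq2$. Whenever $\|Z_{t-1}\|_2\geq\sqrt T$, this gives
$$\|Z_t\|_2\leq\|Z_{t-1}\|_2+u_t\cdot m_t(q_t,a_t)+T^{-1/2}.$$
Sum these inequalities from the last time the norm was below $\sqrt T$. The middle terms are bounded and have conditional means at most $1/T$, so the maximal Azuma–Hoeffding inequality applies. With probability at least $1-2/T$,
$$\max_{t\leq T}\|\tilde x(t)-x(t)\|_1\leq\sqrt{AN}\,\max_{t\leq T}\|Z_t\|_2\leq C\sqrt{NT\ln(2T)}.\tag{4}$$

*An infinite horizon.* Let $\theta=\varepsilon^{2p}$, and take $R=\lceil\log_2(4/\theta)\rceil$ copies of the grid. Regime $r\geq0$ consists of rounds $2^r,\ldots,2^{r+1}-1$. It runs the above forecaster with horizon $2^r$ on copy number $r\bmod R$. By the Borel–Cantelli lemma, almost surely (4) holds in all but finitely many regimes.

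At time $t$, let $x'$ collect the sorters' vectors from the last $R$ regimes, including the current one. These use disjoint labels, so $F_p(x')\leq C\varepsilon^pt+o(t)$ by (2). The older regimes have total length at most $\theta t/2$. Hence $\|x(t)-x'\|_1\leq\theta t$ eventually, and (3) gives $\limsup S_p\leq C\varepsilon$. ∎

### 3.4. Construction of a sorter.

We keep $p\geq1$ general for later use, and we may assume $\varepsilon=2^{-J}$. Grid values above $1$ are allowed during the construction, since lowering them to $1$ at the end only decreases $F_p$.

A *class* is the collection of points that have received a given label. If it has $n$ points, barycenter $\rho$ and grid value $\gamma$, its *deficit* is $n(\gamma-\Gamma(\rho))$.

The *nodes* are the dyadic intervals of $[0,1]$ of depths $j=0,\ldots,J$. They are half-open, except those ending at $1$. Consider a node $I$ with left end $v$ and length $h=2^{-j}$. It owns a stock of labels, all with value $v+2h$, and it keeps one open class in each of $M$ *slots*. When a class is *closed*, it receives no more points and its slot gets an unused label from the stock. Let $n_I$ be the number of points placed so far in the classes of $I$, and put
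$$\varphi_j=\frac{(2^j\varepsilon)^p}{J+1},\qquad\tau_I=\varphi_j\,(n_I+hT).$$

The node also holds a chart $\ell_1,\ldots,\ell_M$, supplied by its parent. The root uses the constant function $1$. The rules will ensure that every point $q$ reaching $I$ satisfies
$$\Gamma(q)\in I\qquad\text{and}\qquad\min_i\ell_i(q)\leq v+2h.\tag{5}$$

Every point starts at the root. A node is either *filling*, as it is initially, or *repaying*.

* **Filling.** Place $q$ in the class of a slot $i$ with $\ell_i(q)\leq v+2h$. If the deficit of this class becomes negative, close it. Otherwise, if $j<J$ and the class has at least $\tau_I$ points, start repaying it: record its present barycenter $z$, and give both children a chart for $(z,h/2)$.
* **Repaying.** If $\Delta(z,q)\leq2h$, pass $q$ to the child containing $\Gamma(q)$. Otherwise, place $q$ in the class being repaid. If its deficit becomes negative, close it and return to filling.

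Property (5) follows from the definition of a chart.

**Lemma 5.** *For a node $I$ of depth $j$:*

*(a) if $j<J$, its open classes hold at most $(M+1)(\tau_I+1)$ points in total;*

*(b) it starts repaying at most $(J+1)/\varphi_j$ times;*

*(c) it uses at most $3M(J+1)/\varphi_{j-1}$ labels.*

*Proof.* (a) As $\tau_I$ never decreases, filling brings a class to at most $\tau_I+1$ points. Suppose a class starts being repaid with $n$ points and then receives $n$ more, $q'_1,\ldots,q'_n$. By (5) and concavity, $\Gamma(z)\geq v$. The new barycenter $\rho$ is the average of the points $(z+q'_i)/2$, so
$$\Gamma(\rho)\geq\frac1n\sum_{i=1}^n\Bigl(\frac{\Gamma(z)+\Gamma(q'_i)}2+\Delta(z,q'_i)\Bigr)>v+2h .$$
The class is therefore closed by the time its size has doubled.

(b) Let $s_i$ be $hT$ plus the sizes of the first $i$ repaid classes, each measured when its repayment starts. These classes are disjoint, so $s_{i+1}\geq(1+\varphi_j)s_i$ and $s_i\leq2T$. Since $s_0=hT$ and $1+\varphi_j\geq2^{\varphi_j}$, we get $i\varphi_j\leq j+1$.

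(c) Suppose all points of a class in slot $i$ were placed by the filling rule under the same chart. Then $\Gamma(\rho)\leq\ell_i(\rho)\leq v+2h$, and the deficit is nonnegative. A class closed by the filling rule has therefore received points before and after some change of chart. Each change accounts for at most one such class per slot.

If $D$ and $D'$ count the repayments started by $I$ and by its parent, the node thus uses at most $M+D+MD'$ labels. Now apply (b). ∎

Give each node the stock prescribed by (c), which does not depend on $T$. The number of labels at depth $j$ is then at most
$$C(J+1)^2\,\varepsilon^{-p}\,h^{p-1}.\tag{6}$$

We now verify (2). An open class satisfies $0\leq\gamma-\Gamma(\rho)\leq2h$. At depth $j<J$, the thresholds $\tau_I$ sum to at most $2\varphi_jT$. By (a), the open classes at this depth contribute to $F_p$ at most
$$(2h)^p(M+1)(2\varphi_jT+2^j)\leq\frac{C\varepsilon^pT}{J+1}+C .$$
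The open classes at depth $J$ contribute at most $(2\varepsilon)^pT$.

A closed class has $n\geq2$ points, and its deficit was nonnegative before its last point arrived. That point moved the barycenter by at most $2/n$ in $\ell^1$. By continuity, the class contributes at most $2L\ln(2T)$. Adding the three contributions gives (2).

*Proof of Theorem 2.* For $p=1$, summing (6) over the depths gives
$$N\leq C\varepsilon^{-1}\ln^3(1/\varepsilon).\tag{7}$$
Apply Lemma 4 and rescale $\varepsilon$. ∎

## 4. The Brier score of the variance.

The sorter makes large errors on a small fraction of the rounds, and scores with $p>1$ penalize this more heavily. For the variance we can determine the resulting exponent.

**Theorem 6.** *Let $\Gamma$ be the variance and let $p\geq2$. Then*
$$\frac{c\,\varepsilon^{-3p/(2p+1)}}{\ln^{p+1}(1/\varepsilon)}\;\leq\;N_p(\Gamma,\varepsilon)\;\leq\;C\,\varepsilon^{-3p/(2p+1)}\ln^3\frac1\varepsilon .$$
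*In particular, $N_2(\Gamma,\varepsilon)=\varepsilon^{-6/5+o(1)}$.*

### 4.1. Proof of the upper bound.

Let $h=2^{-j_0}$ be within a factor $2$ of $\varepsilon^{2p/(2p+1)}$, and let $w=\sqrt h\leq1/4$. Remove the nodes of depth less than $j_0$. A point $q$ now starts at the node of depth $j_0$ that contains $\Gamma(q)$. Deeper nodes work as before, with $M=33$. The nodes of depth $j_0$ use classes that are never closed.

Cover $[0,1]$ by $\lceil1/w\rceil$ consecutive intervals of length $w$, with midpoints $b_i$. A node $I$ of depth $j_0$ and left end $v$ has one class for each $i$, with value $v+4h$ and deficit $d_i$. At most one of these classes is *marked*. The node applies the first applicable rule below.

1. If some class has $d_i\geq1$ and $|\mu(q)-b_i|\geq16w$, place $q$ in it. If it is marked and $d_i$ falls below $1$, unmark it.
2. If a class is marked, pass $q$ to the child containing $\Gamma(q)$.
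3. Place $q$ in the class $i$ whose interval contains $\mu(q)$. If now $d_i\geq1+4h\tau_I$, mark it. In that case give both children, as their chart, the functions $\ell_b$ of Lemma 3 with $b=b_i+lw$, $l=-16,\ldots,16$.

A point passed by rule 2 has mean within $16w$ of the marked midpoint, so (5) holds for the children.

Let $\bar\mu_i$ be the average of the means in class $i$. We claim that every nonempty class always satisfies
$$d_i\geq0\qquad\text{and}\qquad|\bar\mu_i-b_i|\leq w.\tag{8}$$
This is clear after its first point. Adding $q$ to a class of size $n\geq1$ changes $d_i$ by
$$v+4h-\Gamma(q)-\frac n{n+1}\,(\mu(q)-\bar\mu_i)^2 .$$
Under rule 3 we have $|\mu(q)-\bar\mu_i|\leq3w/2$. The change then lies in $[0,4h]$, and (8) is preserved.

Under rule 1 we have $|\mu(q)-\bar\mu_i|\geq15w$. The change then lies in $[-1,0)$, so $d_i$ stays nonnegative. Moreover $1\leq d_i\leq4hn$ beforehand, so $\bar\mu_i$ moves by at most $4h\leq w$ and is now within $2w$ of $b_i$. Since $d_i\geq0$, the means in the class have variance at most $4h$. Their average squared distance to $b_i$ is therefore at most $8h$. Each of them is either within $w/2$ of $b_i$ or at least $16w$ away. Hence
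$$|\bar\mu_i-b_i|\leq\frac w2+\frac{8h}{16w}=w,$$
which proves (8).

Deficits increase only under rule 3. At such a moment, every class with $d_i\geq1$ has its midpoint within $16w$ of $\mu(q)$. So at any time at most $33$ classes of $I$ have $d_i\geq1$, and each has $d_i\leq2+4h\tau_I$. A class contributes at most $(4h)^{p-1}d_i$ to $F_p$. Depth $j_0$ thus contributes at most $C(h^p\varphi_{j_0}T+h^{-3/2})$, and (2) still holds.

When a class is marked, it has received at least $\tau_I$ points since it was last unmarked, or since the start. Different markings use disjoint sets of points. The proof of Lemma 5(b) therefore bounds the number of markings, and (6) remains valid at all greater depths. The grid has at most
$$Ch^{-3/2}+C(J+1)^2\varepsilon^{-p}h^{p-1}\leq C\,\varepsilon^{-3p/(2p+1)}\ln^2(1/\varepsilon)$$
labels. Lemma 4 concludes the proof. ∎

### 4.2. Proof of the lower bound.

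Consider any $\varepsilon$–calibrated forecaster with $N$ labels. Define $\eta$, $h$, $\Lambda$ and $X$ by
$$\eta=2\varepsilon^p=h^{p+1/2},\qquad\Lambda=\ln(1/h),\qquad X=Nh^{3/2}.$$
We must show that $X\geq c\Lambda^{-(p+1)}$. By averaging over $V$, there is $v\in V$ such that the numbers $g_k=\gamma_k-v$ satisfy
$$\sum_k\frac1{\max(|g_k|,h)}\leq CN\Lambda.\tag{9}$$

*Nature's strategy.* Nature plays in epochs, whose lengths grow so fast that the earlier epochs are negligible compared with the current one. Each epoch consists of $\lceil h^{-1/2}\rceil$ runs of equal length. At the start of a run, Nature draws a fresh mean uniformly from $U$. During the run it draws independent outcomes from a distribution with this mean and with variance $v$.

Within an epoch, let $n_k$ be the number of uses of label $k$ so far, divided by the length of the epoch. We call $n_k$ the *mass* of the label. Let $W_k$ be the variance of Nature's means over these uses. The average of Nature's distributions over these uses has variance $v+W_k$.

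Combine calibration with the strong law for martingales and (3). Almost surely, in every late enough epoch,
$$|W_k-g_k|\leq\beta_k:=(\eta/n_k)^{1/p}\qquad\text{at all times and for all }k\text{ with }n_k>0.\tag{10}$$
Fix an epoch in which (10) has probability at least $3/4$. We may take it as long as we wish. Its final masses sum to $1$, and we bound this sum under (10).

*Labels with $|g_k|\leq h$.* By (9), there are at most $CN\Lambda h$ of them. With probability at least $3/4$, no interval of length $4\sqrt h$ contains more than $\Lambda$ of the means of the runs. Indeed, a union bound over $Ch^{-1/2}$ intervals of length $8\sqrt h$ bounds the failure probability by $Ch^{-1/2}(C/\Lambda)^\Lambda$.

If such a label has $n_k\geq\sqrt h$, then (10) gives $W_k\leq2h$. By Chebyshev's inequality, half of its mass comes from means in an interval of length $4\sqrt h$. So $n_k\leq2\Lambda\sqrt h$ in all cases, and these labels have total mass at most $C\Lambda^2X$.

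*What a heavy label can absorb.* Call a label with $|g_k|>h$ *heavy* once $\beta_k\leq|g_k|/200$, that is, once
$$n_k\geq n_k^*:=\eta\,(200/|g_k|)^p.$$
Under (10), a heavy label has $g_k>0$ and $W_k\geq\max(g_k/2,\,199\beta_k)$.

Consider a heavy label at some moment, with parameters $n,W,\beta$. Let $D$ be the distance from the average of its means to the mean of the current run. Suppose that further uses in this run come to form a fraction $\lambda$ of its new mass. Then $W$ changes by
$$f(\lambda)=\lambda(D^2-W)-\lambda^2D^2 .$$
By (10), $|f|\leq2\beta$ at each intermediate round. Since $n\geq\eta$, $\beta\geq\eta^{1/p}$ and the epoch is long, $|f|\leq3\beta$ on all of $[0,\lambda]$. The combinations $4f(\lambda/2)-f(\lambda)$ and $4f(\lambda/2)-2f(\lambda)$ give
$$\lambda\,|D^2-W|\leq15\beta,\qquad\lambda^2D^2\leq18\beta .$$
Thus $\lambda^2W\leq33\beta$, and so $\lambda\leq1/2$. The mass gained, $n\lambda/(1-\lambda)$, is therefore at most
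$$n\min\Bigl\{1,\ \frac{30\beta}{\sqrt W\,|D-\sqrt W|}\Bigr\}.\tag{11}$$

*Mass gained while becoming heavy.* By (11), a label with $|g_k|>h$ has mass at most $3n_k^*$ up to the end of the run in which it becomes heavy. The same bound holds if it never does. By (9), these masses sum to at most
$$C\eta\,h^{1-p}N\Lambda=C\Lambda X.$$

*Mass gained afterwards.* At the start of a run, let $Y$ be the sum of the quantities (11) over the labels with $n_k>0$, $g_k>h$ and $W_k\geq g_k/2$. Under (10), $Y$ bounds the mass gained during the run by labels that were already heavy.

Given the past, each distance $D$ has density at most $2/|U|$ on $[0,1]$. Also $\beta_k\geq h^2$. Integrating (11), and then using Hölder's inequality with $\sum_kn_k\leq1$, we get
$$\mathbb E[Y\mid\text{past}]\leq C\Lambda\,\eta^{1/p}\sum_{g_k>h}\frac{n_k^{1-1/p}}{\sqrt{g_k}}\leq C\Lambda\Bigl(\eta\sum_{g_k>h}g_k^{-p/2}\Bigr)^{1/p}.$$
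As $p\geq2$, (9) bounds the last sum by $Ch^{1-p/2}N\Lambda$. The conditional expectation is thus at most $C\Lambda\sqrt h\,(\Lambda X)^{1/p}$. By Markov's inequality, with probability at least $3/4$ the sum of $Y$ over all runs is at most $C\Lambda(\Lambda X)^{1/p}$.

The three events of probability at least $3/4$ intersect. On their intersection,
$$1\leq C\Lambda^2X+C\Lambda(\Lambda X)^{1/p},$$
which gives $X\geq c\Lambda^{-(p+1)}$. ∎

## 5. Rates of convergence and comparison to previous forecasters.

We finally let the grid grow with time, and relate the results to the literature.

### 5.1. Construction of a calibrated forecaster.

**Corollary 7.** *For every regular statistic there is a forecaster, using countably many values, such that for all strategies of Nature,*
$$\limsup_{T\to\infty}\ \frac{T^{1/3}}{\ln^2T}\,S_1(T)\leq C\qquad\text{a.s.}$$

*Proof.* In regime $r$, of length $2^r$, use the fixed-horizon forecaster of Lemma 4 with fresh labels. Take the accuracy $\varepsilon_r$ of order $r^22^{-r/3}$. By (7), the grid has at most $Cr^3/\varepsilon_r$ labels. By (2), (3) and (4), almost surely every late regime contributes to $F_1$, at all times, at most
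$$C\,2^r\Bigl(\varepsilon_r+\frac{r^3}{\sqrt{\varepsilon_r2^r}}\Bigr)\leq C\,r^2\,2^{2r/3}.$$
Sum over $r\leq\log_2T$. ∎

### 5.2. Comparison to previous forecasters.

#### 5.2.1. $\ell^1$–calibration score.

For a Lipschitz statistic, the forecaster of Mannor and Stoltz [9] gives a grid of order $\varepsilon^{-(A-1)}$ and, up to a logarithmic factor, the rate $T^{-1/(A+1)}$. One-dimensional grids are used for elicitable statistics, whose level sets are convex; see Noarov and Roth [11] and Hu et al. [6].

For the variance and other Bayes risks, Jung et al. [7], Gupta et al. [4], Noarov and Roth [11] and Lu et al. [8] forecast auxiliary statistics as well. A product grid for the mean and the variance has $\varepsilon^{-2}$ points. These forecasters guarantee more than ours, since they also calibrate the auxiliary statistics, and do so within groups of rounds. Theorem 2 shows that calibrating a regular statistic alone does not require the extra dimensions.

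The exponent $1/3$ of Corollary 7 is the classical one for binary outcomes (Foster and Vohra [3]). We do not claim that it is optimal. In the binary case it was improved by Dagan et al. [2], and Noarov [10] has since characterized the best exponent. Our constants grow quickly with $A$ for the entropy.

#### 5.2.2. Brier score.

For a nonconstant affine statistic, a grid of order $1/\varepsilon$ is optimal for every $p$. Theorem 6 shows that the curved level sets of the variance do have a polynomial cost when $p\geq2$, whichever forecaster is used. The exponent $3p/(2p+1)$ stays below the exponent $3/2$ of Proposition 1, and tends to it as $p\to\infty$.

We do not determine the exponent of the variance for $1<p<2$, or that of the entropy for $p>1$. We also leave open whether Theorem 2 extends to concave statistics that fail the doubling condition, such as a circular cone with a flat top.
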